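\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cH}{\mathcal H}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\LOO}{L^{\mathrm{LOO}}}

\title{Deterministic PAC and Transductive Learnability\\ Are Equivalent for Every Bounded Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove that, for every bounded loss, a class has a deterministic PAC learner if and only if it has a deterministic transductive learner. The equivalence holds in both the realizable and the agnostic setting, for arbitrary sets of labels and predictions, with a polynomial change in sample size. The known reduction from transductive to PAC learning is randomized, and its randomness had been removed only for special losses. Our main tool converts any randomized online strategy over $M$ actions into a deterministic leave-one-out rule on $n$ examples, with additional total loss
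\[
O\bigl(\sqrt{n\log M}\bigr)
\]
on every sample. It also gives the minimax optimal deterministic rate for finite classes under arbitrary bounded losses, and a deterministic counterpart of the random sampling mechanism of Balcan, Blum, Hartline, and Mansour.
\end{abstract}

\section{Introduction}

Suppose that a deterministic algorithm learns a class from independent examples. An adversary now writes down $n$ labeled examples, and we must fill in each label after looking only at the others. Can we do so deterministically, with an average loss close to that of the best hypothesis, on every list the adversary might write? The PAC learner had a source of randomness in its sample, and it was allowed to fail on a few samples. The rule we seek has neither advantage.

Haussler, Littlestone, and Warmuth~\cite{hlw} answered this question for realizable binary classification. Their one-inclusion rule is deterministic and makes at most $d$ mistakes for a class of VC dimension $d$. Daniely and Shalev-Shwartz~\cite{ds} used this transductive model to obtain nearly optimal multiclass learners. Asilis, Devic, Dughmi, Sharan, and Teng formulated its agnostic version~\cite{asilis-reg}. They also described deterministic transductive rules for general losses as solutions of an assignment problem that extends the one-inclusion graph~\cite{asilis-compact}. Such a description is a general method for learning only if every learnable problem admits a good assignment.

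Dughmi, Kalayci, and York~\cite{dky} asked how broadly the PAC and transductive models are equivalent. They reduced agnostic PAC learning to transductive learning for bounded losses, and proved a converse for binary classification. Dewasurendra~\cite{dewasurendra} proved a multiclass converse up to logarithmic factors. For a general bounded loss, the known converse runs the PAC learner on a random subsample of the visible examples; see \cite{asilis-reg} and the survey of Dughmi~\cite{dughmi}. The resulting rule is randomized even if the learner is not.

For special losses this randomness can be removed. One can use integral flows for the zero-one loss, average the predictions for a convex loss, or take a median for a metric loss in the realizable setting. Gao and Qian~\cite{gq} obtained the optimal deterministic bound for finitely many real-valued experts when the loss is a continuous nondecreasing function of the absolute error. These arguments do not apply when, for example, a label is an arbitrary set of acceptable answers. Nor is randomness harmless in general. Raman, Subedi, and Tewari~\cite{rst} separated deterministic from randomized online learnability for set-valued labels, and Ben-David, Mansouri, Mehrotra, and Zampetakis~\cite{bmmz} proved a separation for proper learning from positive examples. To our knowledge, it has remained open whether deterministic PAC learnability implies deterministic transductive learnability at any rate.

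The same obstacle occurs in mechanism design, where the offer made to a bidder may depend only on the other bids. Balcan, Blum, Hartline, and Mansour~\cite{bbhm} learn from a random half of the bidders and compete with any class of $M$ offers, at a cost logarithmic in $M$. For a single digital good, Aggarwal et al.~\cite{aggarwal} derandomized auctions by hat-guessing arguments, losing a constant factor. Ben-Zwi, Newman, and Wolfovitz~\cite{bnw} replaced that factor by an additive term using the Lov\'asz local lemma. If one example can produce $N$ different loss vectors, a direct use of the local lemma costs order $\sqrt{n\log(nN)}$, and the discrepancy rounding of \cite[Lemma~4.1]{gq} costs order $\sqrt N$. With $M$ actions and unrestricted losses, $N$ can be $2^M$ or more.

We prove the equivalence for every bounded loss. If a deterministic learner has expected excess risk $\varepsilon$ with $m$ examples, then a deterministic transductive rule has excess loss at most
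\[
\varepsilon+O\Bigl(\Bigl(\frac{m^2\log n}{n}\Bigr)^{1/3}\Bigr)
\]
on every sample of size $n$. The proof rests on a rounding theorem whose cost is $O(\sqrt{n\log M})$, however many loss vectors are possible. The same theorem gives the optimal rate for finite classes and a deterministic truthful mechanism for any finite class of offers. These are existence results, and we do not claim efficient algorithms.

Three ingredients come from earlier work. The subsampling estimate is the one in \cite{asilis-reg,dughmi}, applied to blocks of examples. Summarizing each label by the index of a best expert, and keeping a score for every hypothetical value of a summary, is a device of Gao and Qian~\cite[Section~5.1]{gq}. They add the indices modulo an integer and use the order of the real line. We keep whole sequences of indices, which makes competing scores independent. Our tail bound for these scores is a layered induction of the kind that Azar, Broder, Karlin, and Upfal~\cite{abku} used for balanced allocations.

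\section{Problem setup}

\subsection{Setting and notation}

Let $\cX$, $\cY$, and $\cA$ be arbitrary sets of inputs, labels, and predictions. Fix a loss $\ell:\cA\times\cY\to[0,1]$ and a nonempty class $\cH\subseteq\cA^{\cX}$. Vapnik's general learning setting is the case of a single input. Logarithms without a base are natural.

For a distribution $P$ on $\cX\times\cY$, write
\[
R_P(h)=\E_{(x,y)\sim P}\,\ell(h(x),y),\qquad R_P^*=\inf_{h\in\cH}R_P(h).
\]
A \emph{deterministic learner} with $m\ge1$ examples is a map $(\cX\times\cY)^m\to\cA^{\cX}$. The class is \emph{deterministically PAC learnable} if, for all $\varepsilon,\delta\in(0,1)$, some such learner has risk at most $R_P^*+\varepsilon$ with probability at least $1-\delta$, for every $P$. A possibly randomized learner is \emph{$\varepsilon$-accurate} if its expected risk is at most $R_P^*+\varepsilon$ for every finitely supported $P$.

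Let $S=((x_i,y_i))_{i=1}^n$ be a sample. A \emph{deterministic transductive rule} $T$ consists of maps $T_i(x,y_{-i})\in\cA$, where $x=(x_1,\dots,x_n)$ and $y_{-i}=(y_j)_{j\ne i}$. Put
\[
\LOO_S(T)=\frac1n\sum_{i=1}^n\ell(T_i(x,y_{-i}),y_i),\qquad
L_S^*=\inf_{h\in\cH}\frac1n\sum_{i=1}^n\ell(h(x_i),y_i).
\]
The class is \emph{deterministically transductively learnable} if, for every $\varepsilon>0$ and all sufficiently large $n$, some such rule satisfies $\LOO_S(T)\le L_S^*+\varepsilon$ on every sample of size $n$.

These are the agnostic definitions. The \emph{realizable} definitions impose the same requirements only when $R_P^*=0$ or $L_S^*=0$. As in \cite{dughmi}, a rule knows the position of the hidden label. If the inputs are distinct, positions can be assigned by any fixed ordering of $\cX$. We assume that the losses of hypotheses, learners, and rules are measurable functions of the data. Our constructions preserve this property.

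We also use a version of the problem stated only in terms of costs. Let $n\ge1$, $M\ge2$, and $\Gamma=\{0,1/n,\dots,1\}^M$. An \emph{online strategy} assigns a probability vector $p_i$ on $[M]$ to each sequence of past cost vectors $(c_1,\dots,c_{i-1})\in\Gamma^{i-1}$. For $c=(c_1,\dots,c_n)\in\Gamma^n$, the mean, variance, and range in round $i$ are
\[
\mu_i=\sum_a p_i(a)c_i(a),\qquad
\sigma_i^2=\sum_a p_i(a)(c_i(a)-\mu_i)^2,\qquad
w_i=\max_a c_i(a)-\min_a c_i(a).
\]
Let $u_i$ be the least minimizer of $c_i$. Since the costs lie in $[0,1]$,
\begin{equation}\label{eq:variance}
\sigma_i^2\le\mu_i(1-\mu_i)\le\tfrac14,\qquad
\sigma_i^2\le\sum_a p_i(a)\bigl(c_i(a)-c_i(u_i)\bigr)^2\le\mu_i-c_i(u_i).
\end{equation}
A \emph{leave-one-out selector} consists of deterministic maps $a_i=a_i(c_{-i})\in[M]$, for $i\in[n]$.

\subsection{Main results}

\begin{theorem}[Equivalence]\label{thm:equiv}
For every loss with values in $[0,1]$, a class is deterministically PAC learnable if and only if it is deterministically transductively learnable. This holds in the agnostic setting and in the realizable setting.

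More precisely, let $n\ge2$ and suppose that a learner with $m$ examples is $\varepsilon$-accurate. Assume either that the learner is deterministic and $M=n^m$, or that $\cA$ is finite and $M=|\cA|\ge2$. Then there is a deterministic transductive rule $T$ with
\begin{equation}\label{eq:agnostic}
\LOO_S(T)\le L_S^*+\varepsilon+43\Bigl(\frac{m\log(2M)}{n}\Bigr)^{1/3}
\end{equation}
for every sample $S$ of size $n$. If the learner is only assumed to be $\varepsilon$-accurate in the realizable setting, there is a deterministic rule with
\begin{equation}\label{eq:realizable}
\LOO_S(T)\le4\varepsilon+\frac{148\,m\log(2nM)}{n}
\qquad\text{whenever }L_S^*=0.
\end{equation}
\end{theorem}

For a deterministic learner, transductive excess loss $O(\varepsilon)$ therefore needs only $O(m^2\varepsilon^{-3}\log(2m/\varepsilon))$ examples, or $O(m^2\varepsilon^{-1}\log(2m/\varepsilon))$ in the realizable setting. When $\cA$ is finite, the learner may be randomized and the dependence on $m$ is linear up to a logarithm. The label set is unrestricted in both cases.

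The next theorem is the main tool.

\begin{theorem}[Rounding an online strategy]\label{thm:round}
Let $0<\alpha\le1$ and $0<\gamma\le1/2$. For every online strategy there is a leave-one-out selector such that every $c\in\Gamma^n$ satisfies
\[
\sum_{i=1}^n c_i(a_i)\le\sum_{i=1}^n\bigl(\mu_i+\alpha\sigma_i^2+\alpha\gamma w_i\bigr)
+\frac{24\log(M/\gamma)}{\alpha}+11\log n.
\]
The action $a_i$ depends only on $c_1,\dots,c_{i-1}$ and $u_{i+1},\dots,u_n$.
\end{theorem}

Applied to multiplicative weights, it gives the following bounds.

\begin{theorem}[Finite classes]\label{thm:finite}
Let $|\cH|=M\ge2$. For every loss with values in $[0,1]$, there is a deterministic transductive rule with
\[
\LOO_S(T)\le L_S^*+35\sqrt{\frac{\log(2M)}{n}}
\]
for every $S$. For each $0<\varepsilon\le1$ there is also such a rule with
\[
\LOO_S(T)\le(1+\varepsilon)L_S^*+\frac{114\log(2nM)}{\varepsilon n}.
\]
Both rules predict with a member of $\cH$ chosen without using $(x_i,y_i)$.
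\end{theorem}

Our last result concerns the unlimited-supply model of \cite{bbhm}. There are $n$ bidders with arbitrary private types $v_i$, and a class $\mathcal G$ of $M\ge2$ offers. An offer $g$ is a menu of priced outcomes. A bidder of type $v$ takes a favorite entry, with ties broken by a fixed rule, and pays $r(g,v)\in[0,B]$. The benchmark is $\mathrm{OPT}=\max_{g\in\mathcal G}\sum_i r(g,v_i)$.

\begin{theorem}[Deterministic mechanisms]\label{thm:mech}
For every $0<\varepsilon\le1$ there is a deterministic, dominant-strategy truthful mechanism whose revenue on every profile of types is at least
\[
(1-\varepsilon)\,\mathrm{OPT}-B\Bigl(\frac{150\log M}{\varepsilon}+11\log n\Bigr).
\]
\end{theorem}

The random sampling mechanism of \cite{bbhm} earns $(1-\varepsilon)\mathrm{OPT}$ with probability $1-\delta$ once $\mathrm{OPT}$ exceeds a constant times $B\varepsilon^{-2}\log(M/\delta)$. Theorem~\ref{thm:mech} gives $(1-2\varepsilon)\mathrm{OPT}$ with certainty once $\mathrm{OPT}\ge B(150\varepsilon^{-2}\log M+11\varepsilon^{-1}\log n)$. For example, pricing $d$ items from a list of $K$ prices has $\log M=d\log K$, whatever the valuations over bundles.

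\subsection{Proof architecture}

Section~\ref{sec:potential} constructs a potential and analyzes one round. Section~\ref{sec:round} repeats that round on a tree of hypothetical futures and proves Theorem~\ref{thm:round}. The resulting random selector fails with doubly exponentially small probability, so one realization works for all cost sequences. Section~\ref{sec:equiv} proves Theorem~\ref{thm:equiv} by rounding within blocks of the sample. Section~\ref{sec:apps} proves Theorems~\ref{thm:finite} and~\ref{thm:mech}, and Section~\ref{sec:disc} discusses optimality and two conjectures.

\section{A potential for one round}\label{sec:potential}

Fix $\alpha$ and $\gamma$ as in Theorem~\ref{thm:round}, and put $\kappa=\alpha\gamma/(32M)$. Define $\Phi:\mathbb R\to(0,\infty)$ by
\[
\Phi(0)=1,\qquad \Phi'(t)=\lambda(t)\Phi(t),\qquad
\lambda(t)=\min\Bigl\{\frac18,\ \frac\alpha8+\kappa\Phi(t)\Bigr\}.
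\]
Explicitly, $\Phi$ is the inverse of the increasing bijection
$z\mapsto\int_1^z ds/\bigl(s\min\{1/8,\alpha/8+\kappa s\}\bigr)$ from $(0,\infty)$ to $\mathbb R$. Also put
\[
q(t)=\min\{1,8\kappa\Phi(t)\},\qquad
t_*=\frac8\alpha\log\frac{4eM}{\gamma}.
\]
The functions $\Phi$, $\lambda$, and $q$ are nondecreasing.

\begin{lemma}\label{lem:potential}
For all $t\in\mathbb R$ and $s\le1$,
\begin{equation}\label{eq:taylor}
\Phi(t+s)\le\Phi(t)\Bigl(1+\lambda(t)\bigl(s+2\lambda(t)s^2\bigr)\Bigr).
\end{equation}
Moreover, $q(t)=1$ for $t\ge t_*$, and $\Phi(t_*+8\log n)\ge8nM$.
\end{lemma}

\begin{proof}
The function $\lambda$ is locally Lipschitz. Where $\lambda<1/8$ we have $\lambda'=\kappa\Phi\lambda\le\lambda^2$, and after reaching $1/8$ it is constant. Thus $\Phi''=(\lambda'+\lambda^2)\Phi\le2\lambda^2\Phi$ almost everywhere. The function $\lambda^2\Phi$ is nondecreasing, with logarithmic derivative at most $3\lambda\le3/8$. Hence, almost everywhere on $(-\infty,t+1]$,
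\[
\Phi''\le2e^{3/8}\lambda(t)^2\Phi(t)\le4\lambda(t)^2\Phi(t).
\]
Taylor's formula with integral remainder gives \eqref{eq:taylor}.

Let $t_1=t_*-8/\alpha=(8/\alpha)\log(4M/\gamma)$. Since $\lambda\ge\alpha/8$, we have $\Phi(t_1)\ge4M/\gamma$, and so $1/(\kappa\Phi(t_1))\le8/\alpha$. Suppose that $\kappa\Phi(t_*)<1/8$. Then $\lambda\ge\kappa\Phi$ on $[t_1,t_*]$, and on this interval
\[
\Bigl(\frac1{\kappa\Phi}\Bigr)'=-\frac{\lambda}{\kappa\Phi}\le-1.
\]
This forces $1/(\kappa\Phi(t_*))\le0$, which is impossible. Therefore $q=1$ and $\lambda=1/8$ on $[t_*,\infty)$, and
$\Phi(t_*+8\log n)=n\Phi(t_*)\ge4nM/\gamma\ge8nM$.
\end{proof}

In the next lemma, $Z_v$ is the excess cost accumulated so far under the hypothesis that $v$ minimizes the current, unseen cost vector. The choice usually follows the online strategy. When some score is large, it acts as if the hypothesis with the largest score were true.

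\begin{lemma}[One round]\label{lem:step}
Let $p$ be a probability vector on $[M]$. Let $c\in[0,1]^M$ have mean $\mu$ and variance $\sigma^2$ under $p$, range $w$, and minimizer $u$. Let $Z_1,\dots,Z_M,\xi,D$ be independent, with $\E\Phi(Z_v)\le1$ for every $v$, with $\xi$ uniform on $[0,1)$, and with $D\sim p$. Let $v^*$ be the least maximizer of $Z_v$, and set
\begin{equation}\label{eq:choice}
a=\begin{cases}v^*,&\xi<q(Z_{v^*}),\\ D,&\text{otherwise.}\end{cases}
\end{equation}
Then, with $d=\alpha\sigma^2+\alpha\gamma w$,
\[
\E\,\Phi\bigl(Z_u+c(a)-\mu-d\bigr)\le1.
\]
\end{lemma}

\begin{proof}
Condition on $Z_u=t$, and abbreviate $\lambda=\lambda(t)$ and $q=q(t)$. For $b\in[M]$ put
\[
\chi(b)=c(b)-\mu+4\lambda(c(b)-\mu)^2.
\]
Let $s=c(a)-\mu-d$, so that $s\le1$. Since $0\le d\le1$ and $\lambda\le1/8$,
\[
s+2\lambda s^2\le\chi(a)-d+4\lambda d^2\le\chi(a)-d/2.
\]
We will show that $\E\chi(a)\le d/2$. By \eqref{eq:taylor}, this gives $\E\Phi(t+s)\le\Phi(t)$, and averaging over $Z_u$ proves the lemma.

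First ignore the other scores. Let $a'=u$ if $\xi<q$, and $a'=D$ otherwise. Put $g=\mu-c(u)$. By \eqref{eq:variance}, $\sigma^2\le g\le1$, and so
\[
\chi(u)=-g+4\lambda g^2\le-g/2\le-\sigma^2/2,\qquad \E\chi(D)=4\lambda\sigma^2.
\]
If $q=1$, then $\E\chi(a')\le0$. If $q<1$, then $q=8\kappa\Phi(t)$, and the definition of $\lambda$ gives
\[
\E\chi(a')\le(4\lambda-q/2)\sigma^2\le\alpha\sigma^2/2.
\]
Thus $\E\chi(a')\le\alpha\sigma^2/2$ in both cases.

Next compare $a$ with $a'$. Suppose that $\xi\ge q(Z_v)$ for every $v\ne u$. If $\xi<q(Z_u)$, then $u$ is the unique maximizer of the scores, and $a=u=a'$. Otherwise $a=D=a'$. The other scores are independent of $Z_u$ and $\xi$, so
\[
\Prob(a\ne a')\le\sum_{v\ne u}\E\,q(Z_v)\le8\kappa M=\alpha\gamma/4.
\]
The derivative of $y\mapsto y+4\lambda y^2$ lies in $[0,2]$ on $[-1,1]$. Hence $|\chi(a)-\chi(a')|\le2w$, and
\[
\E\chi(a)\le\alpha\sigma^2/2+\alpha\gamma w/2=d/2.\qedhere
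\]
\end{proof}

\section{Rounding on a tree of futures}\label{sec:round}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
We draw a selector at random and show that, with positive probability, it works for all cost sequences at once.

\medskip\noindent\textbf{Step one. Construct the selector.}
For each $i\in[n]$ and each word $s\in[M]^{n-i}$, draw independent uniform variables $\xi_{i,s},\zeta_{i,s}\in[0,1)$. Call this collection the \emph{table}. The word $s$ is a hypothetical value of $(u_{i+1},\dots,u_n)$.

Given the table and $c\in\Gamma^n$, define scores and actions recursively. Set $Z_0(s)=0$ for all $s\in[M]^n$. For $i\ge1$ and $s\in[M]^{n-i}$, let $D_{i,s}$ be the least $b$ with $p_i(1)+\dots+p_i(b)>\zeta_{i,s}$. Let $A_i(s)$ be the action \eqref{eq:choice} computed from
\[
Z_v=Z_{i-1}(v,s)\quad(v\in[M]),\qquad \xi=\xi_{i,s},\qquad D=D_{i,s}.
\]
With $d_i=\alpha\sigma_i^2+\alpha\gamma w_i$, set
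\begin{equation}\label{eq:recursion}
Z_i(s)=Z_{i-1}(u_i,s)+c_i(A_i(s))-\mu_i-d_i.
\end{equation}
For a fixed table, induction shows that the function $Z_i$ depends only on $c_1,\dots,c_i$. Hence the function $A_i$ depends only on $c_1,\dots,c_{i-1}$. Define
\[
a_i=A_i(u_{i+1},\dots,u_n).
\]
This is a leave-one-out selector of the stated form. Unrolling \eqref{eq:recursion} from the empty word gives
\begin{equation}\label{eq:root}
Z_n(\varnothing)=\sum_{i=1}^n\bigl(c_i(a_i)-\mu_i-d_i\bigr).
\end{equation}

\medskip\noindent\textbf{Step two. Bound the potential.}
Fix $c$ in this step and the next. Then $p_i,u_i,\mu_i,d_i$ are constants, and only the table is random. The score $Z_i(s)$ is a function of the table entries $(j,s')$ for which $j\le i$ and $s'$ ends in $s$. Different words $s\in[M]^{n-i}$ use disjoint sets of entries, and the function is the same for each word. Thus, for each $i$, the scores $Z_i(s)$ are independent and identically distributed. They are also independent of the entries at level $i+1$.

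Lemma~\ref{lem:step} therefore applies to \eqref{eq:recursion}. Starting from $\Phi(0)=1$, it gives $\E\Phi(Z_i(s))\le1$ for all $i$ and $s$. Define
\[
\pi(t)=\max_{0\le i\le n}\ \max_{s\in[M]^{n-i}}\Prob(Z_i(s)\ge t),
\qquad t_0=t_*+8\log n.
\]
By Markov's inequality and Lemma~\ref{lem:potential},
\begin{equation}\label{eq:base}
nM\pi(t_0)\le1/8.
\end{equation}

\medskip\noindent\textbf{Step three. Square the tail probability.}
We claim that
\begin{equation}\label{eq:square}
\pi(t+1)\le nM\pi(t)^2\qquad\text{for all }t\ge t_*.
\end{equation}
Fix $k$ and $s\in[M]^{n-k}$, and put $s_i=(u_{i+1},\dots,u_k,s)$ for $0\le i\le k$. These words are not random, and $s_{i-1}=(u_i,s_i)$. By \eqref{eq:recursion}, the sequence $Z_i(s_i)$ starts at zero and increases by at most one per round. It does not increase in a round with $A_i(s_i)=u_i$.

Suppose that $Z_k(s)\ge t+1$, and let $i\ge1$ be the first index with $Z_i(s_i)\ge t+1$. Then $Z_{i-1}(u_i,s_i)\ge t$ and $A_i(s_i)\ne u_i$. Since $q=1$ on $[t,\infty)$, the action $A_i(s_i)$ maximizes $v\mapsto Z_{i-1}(v,s_i)$. Hence some $v\ne u_i$ satisfies
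\[
Z_{i-1}(v,s_i)\ge Z_{i-1}(u_i,s_i)\ge t.
\]
For fixed $i$ and $v$ the two scores are independent, so this event has probability at most $\pi(t)^2$. A union bound over $i$ and $v$ proves \eqref{eq:square}. Together with \eqref{eq:base}, it gives
\[
nM\pi(t_0+j)\le8^{-2^j}\qquad(j=0,1,2,\dots).
\]

\medskip\noindent\textbf{Step four. Fix one table for all sequences.}
There are $(n+1)^{nM}\le2^{n^2M}$ sequences in $\Gamma^n$. Take $j=\lceil\log_2(n^2M)\rceil$. The probability that $Z_n(\varnothing)\ge t_0+j$ for at least one sequence is at most $2^{n^2M}8^{-n^2M}<1$. Fix a table for which this happens for no sequence.

Since $M/\gamma\ge2M\ge4$, we have $\log(4e)\le\frac74\log(M/\gamma)$ and $\log_2(2M)\le2\log(M/\gamma)$. Consequently
\[
t_0+j\le\frac8\alpha\log\frac{4eM}\gamma+\log_2(2M)+8\log n+2\log_2n
\le\frac{24\log(M/\gamma)}\alpha+11\log n.
\]
The theorem follows from \eqref{eq:root}.
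\end{proof}

We record two choices of the parameters, for costs that need not lie on the grid.

\begin{lemma}\label{lem:two}
Fix an online strategy. For $c_1,\dots,c_n\in[0,1]^M$, round every entry up to a multiple of $1/n$, and let $\bar\mu$ be the total mean cost of the strategy on the rounded sequence. There is a leave-one-out selector with
\begin{equation}\label{eq:additive}
\sum_i c_i(a_i)\le\bar\mu+32\sqrt{n\log(2M)}
\end{equation}
for every $c$. For each $0<\alpha\le1$ there is also one with
\begin{equation}\label{eq:multiplicative}
\sum_i c_i(a_i)\le(1+\alpha)\bar\mu+\frac{35\log(2nM)}\alpha.
\end{equation}
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:round} to the rounded costs, which dominate the original ones. Put $\Lambda=\log(2M)\ge\log4$. If $n<\Lambda$, any selector satisfies \eqref{eq:additive}. Otherwise take $\alpha=\sqrt{\Lambda/n}$ and $\gamma=1/2$. The additional cost is at most
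$(\frac34+24)\sqrt{n\Lambda}+11\log n$, and $11\log n\le(22/e)\sqrt n\le7\sqrt{n\Lambda}$.

For \eqref{eq:multiplicative}, take $\gamma=1/(2n)$. Then $\sum_i\sigma_i^2\le\bar\mu$ by \eqref{eq:variance}, and
$\alpha\gamma\sum_iw_i+11\log n\le\frac12+11\log n\le11\log(2nM)$.
\end{proof}

\section{Proof of the equivalence}\label{sec:equiv}

Fix a learner as in Theorem~\ref{thm:equiv} and a sample $S$ of size $n$. For $J=(j_1,\dots,j_m)\in[n]^m$, let $h_J$ be the output of the learner on examples $j_1,\dots,j_m$ of $S$. For $I\subseteq[n]$ write
\[
F_I=\sum_{i\in I}\ell(h_J(x_i),y_i).
\]
Expectations below are over a uniform $J$ and any randomness of the learner. Applying $\varepsilon$-accuracy to the empirical distribution of $S$ gives
\begin{equation}\label{eq:empirical}
\E F_{[n]}\le n(L_S^*+\varepsilon).
\end{equation}
In the realizable setting we use this only when $L_S^*=0$.

For an integer $G$ with $2\le G\le n$, divide $[n]$ into $G$ fixed blocks whose sizes differ by at most one. Each block $I$ has at most $2n/G$ elements, so
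\begin{equation}\label{eq:meet}
\Prob(J\text{ meets }I)\le m|I|/n\le2m/G.
\end{equation}

\subsection{One block}

Fix a block $I$. All inputs, and all labels outside $I$, are visible from every position in $I$. We use this common information to define actions and probability vectors.

If the learner is deterministic and $M=n^m$, the actions are the tuples $J\in([n]\setminus I)^m$. Action $J$ predicts $h_J(x_i)$ at position $i$, and $p_i$ is uniform. If $M=|\cA|$, the actions are the elements of $\cA$, and $p_i$ is the law of $h_J(x_i)$ given that $J$ avoids $I$. In both cases, let $c_i(a)$ be the loss of the prediction of action $a$ on the label $y_i$.

There are at most $M$ actions. We repeat an action with probability zero, if necessary, to have exactly $M$. The vectors $p_i$ do not depend on the labels in $I$, so they form an online strategy on $I$. Its total mean cost is
\[
\mu_I=\E[F_I\mid J\text{ avoids }I].
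\]
Rounding the costs up to multiples of $1/|I|$ adds at most one to this total.

Position $i\in I$ can compute every $p_j$ with $j\in I$, and every $c_j$ with $j\in I\setminus\{i\}$. A leave-one-out selector on $I$ therefore defines valid transductive predictions $\widehat y_i$. By Lemma~\ref{lem:two}, with $\alpha=1$ in the second case, we may require either of the bounds
\begin{align}
\sum_{i\in I}\ell(\widehat y_i,y_i)&\le\mu_I+33\sqrt{|I|\log(2M)},\label{eq:block-a}\\
\sum_{i\in I}\ell(\widehat y_i,y_i)&\le2\mu_I+37\log(2nM).\label{eq:block-r}
\end{align}

All positions of $I$ must use the same selector. There are finitely many selectors on the grid. Order them in advance, and take the first that satisfies the relevant inequality of Lemma~\ref{lem:two} on all grid sequences. This choice depends only on $(p_i)_{i\in I}$. It is measurable, since it is decided by finitely many linear inequalities in these vectors.

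\subsection{Summing over the blocks}

For \eqref{eq:agnostic}, put $\theta=(m\log(2M)/n)^{1/3}$. We may assume $\theta\le1/2$, since otherwise every rule satisfies the bound. Take $G=\lceil m/\theta\rceil$. Then $2\le G\le3m/(2\theta)\le n$. Since $0\le F_I\le|I|$, inequality \eqref{eq:meet} gives
\[
\mu_I\le\E F_I+2m|I|/G.
\]
Sum \eqref{eq:block-a} over the blocks, and use \eqref{eq:empirical} and $\sum_I\sqrt{|I|}\le\sqrt{nG}$. We obtain
\[
\LOO_S(T)-L_S^*\le\varepsilon+\frac{2m}G+33\sqrt{\frac{G\log(2M)}n}
\le\varepsilon+\Bigl(2+33\sqrt{3/2}\Bigr)\theta\le\varepsilon+43\theta.
\]

For \eqref{eq:realizable}, the bound is trivial if $n<4m$. Otherwise take $G=4m$. By \eqref{eq:meet}, the tuple $J$ avoids any given block with probability at least $1/2$, so $\mu_I\le2\E F_I$. When $L_S^*=0$, summing \eqref{eq:block-r} and using \eqref{eq:empirical} gives
\[
n\LOO_S(T)\le4\varepsilon n+148\,m\log(2nM).
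\]

\subsection{Completing the proof}

Suppose that $\cH$ is deterministically PAC learnable. A learner with accuracy and confidence parameters $\varepsilon/2$ is $\varepsilon$-accurate. With $m$ fixed and $M=n^m$, the last terms of \eqref{eq:agnostic} and \eqref{eq:realizable} tend to zero as $n\to\infty$. Since $\varepsilon$ is arbitrary, $\cH$ is deterministically transductively learnable in the corresponding setting.

The converse is the standard exchangeability and validation argument~\cite{hlw,dughmi}. We check that it needs no randomness. Let $T$ have excess loss at most $\varepsilon\le1$ on samples of size $n$. For a sequence $U$ of $n-1$ examples and $i\in[n]$, let $h_{U,i}(x)$ be the prediction of $T$ when $x$, with a hidden label, is inserted into $U$ at position $i$. If $U\sim P^{n-1}$ and $S\sim P^n$, then
\[
\E\min_iR_P(h_{U,i})\le\frac1n\sum_i\E R_P(h_{U,i})=\E\LOO_S(T)\le R_P^*+\varepsilon.
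\]
This also holds in the realizable setting, because $R_P^*=0$ implies $L_S^*=0$ almost surely.

The variable $1+\min_iR_P(h_{U,i})-R_P^*$ is nonnegative and has mean at most $1+\varepsilon$. By Markov's inequality, it is at most $1+2\varepsilon$ with probability at least $\varepsilon/3$. Cut $k=\lceil3\varepsilon^{-1}\log(2/\delta)\rceil$ disjoint sequences $U$ from the training sample. With probability at least $1-\delta/2$, one of the resulting $nk$ predictors has risk at most $R_P^*+2\varepsilon$. Return the first predictor with least loss on $\lceil\varepsilon^{-2}\log(4nk/\delta)\rceil$ further examples. By Hoeffding's inequality, all $nk$ risks are estimated within $\varepsilon$ with probability at least $1-\delta/2$. This deterministic learner has risk at most $R_P^*+4\varepsilon$ with probability at least $1-\delta$. Theorem~\ref{thm:equiv} is proved. \qed

\section{Finite classes and truthful mechanisms}\label{sec:apps}

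We use the multiplicative weights bound~\cite[Theorem~2.1]{ahk}. Let $b_1,\dots,b_n\in[-1,1]^M$ and $0<\eta\le1/2$, and let $p_i(a)$ be proportional to $\prod_{j<i}(1-\eta b_j(a))$. Then every $a\in[M]$ satisfies
\begin{equation}\label{eq:mw}
\sum_i\langle p_i,b_i\rangle\le\sum_ib_i(a)+\eta\sum_i|b_i(a)|+\frac{\log M}\eta.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
Let the actions be the hypotheses, with $c_i(h)=\ell(h(x_i),y_i)$. Use multiplicative weights on the rounded costs in Lemma~\ref{lem:two}. The best hypothesis has total rounded cost at most $nL_S^*+1$.

The first bound is trivial if $n<4\log M$. Otherwise take $\eta=\sqrt{(\log M)/n}$. Then \eqref{eq:mw} gives $\bar\mu\le nL_S^*+1+2\sqrt{n\log M}$, and \eqref{eq:additive} proves the claim.

For the second bound take $\alpha=\eta=\varepsilon/3$. By \eqref{eq:multiplicative} and \eqref{eq:mw}, the total loss is at most
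\[
(1+\eta)^2(nL_S^*+1)+\frac{(1+\eta)\log M+35\log(2nM)}\eta
\le(1+3\eta)nL_S^*+\frac{38\log(2nM)}\eta.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:mech}]
For reported types $v_1,\dots,v_n$, let $\rho_i(g)$ be $r(g,v_i)/B$ rounded down to a multiple of $1/n$, and set $c_i(g)=1-\rho_i(g)$. Use multiplicative weights with $b_i=-\rho_i$ and $\eta=\varepsilon/3$. Apply Theorem~\ref{thm:round} with $\alpha=\eta$ and $\gamma=1/M$. Give bidder $i$ the entry of offer $a_i$ that is best for the reported type. The offer does not depend on this report, so reporting truthfully is a dominant strategy.

Put $W=\max_g\sum_i\rho_i(g)$ and $V=\sum_i\langle p_i,\rho_i\rangle$. Then $W\ge\mathrm{OPT}/B-1$. By \eqref{eq:mw} and \eqref{eq:variance},
\[
V\ge(1-\eta)W-\frac{\log M}\eta,\qquad
\sum_i\sigma_i^2\le\sum_i(1-\mu_i)=V.
\]
Also $\sum_iw_i\le\sum_i\sum_g\rho_i(g)\le MW$. Theorem~\ref{thm:round} now shows that the revenue divided by $B$ is at least
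\begin{align*}
\sum_i\rho_i(a_i)&\ge(1-\eta)V-\eta W-\frac{48\log M}\eta-11\log n\\
&\ge(1-3\eta)W-\frac{49\log M}\eta-11\log n\\
&\ge(1-\varepsilon)\frac{\mathrm{OPT}}B-\frac{150\log M}\varepsilon-11\log n.\qedhere
\end{align*}
\end{proof}

\section{Discussion}\label{sec:disc}

The first bound of Theorem~\ref{thm:finite}, capped at one, is minimax optimal up to a constant. For absolute loss there are classes of size $M$ on which even randomized proper rules have excess loss of order $\min\{1,\sqrt{(\log M)/n}\}$~\cite[Theorem~2.3]{gq}. For the real-valued losses treated in \cite{gq}, that paper has a small-loss bound without our $\log n$. We do not know whether this term is necessary for arbitrary losses.

The dependence on $M$ in Theorem~\ref{thm:round} cannot be removed altogether. This follows from the pigeonhole argument behind Shelah's cube lemma~\cite{shelah}. Put $N_0=1$ and $N_i=N_{i-1}\binom{2N_{i-1}}{N_{i-1}}$, and let the actions be the elements of $\prod_{i=1}^n[2N_{i-1}]$. Allow $c_i$ to be the indicator that the $i$th coordinate lies in any given half of $[2N_{i-1}]$. The uniform strategy always has total mean cost $n/2$. Given a selector, choose $c_n,\dots,c_1$ in this order. Once $c_{i+1},\dots,c_n$ are fixed, there are $N_{i-1}$ possible prefixes, and hence at most $N_{i-1}$ possible values of $a_i$. Choose $c_i$ to equal one on all of them. The selector then has total cost $n$. This is why Section~\ref{sec:equiv} needs a bound on the number of possible outputs of the learner.

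Theorem~\ref{thm:equiv} identifies the learnable classes and relates the sample sizes polynomially. It does not give the finer equivalence of sample complexities studied in \cite{dky}. We close with two conjectures.

\paragraph{Conjecture 1 (Linear dependence on the sample size).}
If a deterministic learner with $m$ examples is $\varepsilon$-accurate, then deterministic transductive excess loss $O(\varepsilon)$ is attainable with $m\cdot\operatorname{poly}(1/\varepsilon,\log m)$ examples, for every set of predictions.

\paragraph{Conjecture 2 (Efficient rounding).}
A selector with additional cost $O(\sqrt{n\log(nM)})$ can be evaluated deterministically in time polynomial in $n$ and $M$, given oracle access to the online strategy.

\begin{thebibliography}{99}
\bibitem{aggarwal} G.~Aggarwal, A.~Fiat, A.~V.~Goldberg, J.~D.~Hartline, N.~Immorlica, and M.~Sudan. Derandomization of auctions. \emph{Games and Economic Behavior}, 72(1):1--11, 2011.
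\bibitem{ahk} S.~Arora, E.~Hazan, and S.~Kale. The multiplicative weights update method: a meta-algorithm and applications. \emph{Theory of Computing}, 8:121--164, 2012.
\bibitem{asilis-reg} J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H.~Teng. Regularization and optimal multiclass learning. In \emph{COLT}, 2024.
\bibitem{asilis-compact} J.~Asilis, S.~Devic, S.~Dughmi, V.~Sharan, and S.-H.~Teng. Transductive learning is compact. In \emph{NeurIPS}, 2024. arXiv:2402.10360.
\bibitem{abku} Y.~Azar, A.~Z.~Broder, A.~R.~Karlin, and E.~Upfal. Balanced allocations. \emph{SIAM Journal on Computing}, 29(1):180--200, 1999.
\bibitem{bbhm} M.-F.~Balcan, A.~Blum, J.~D.~Hartline, and Y.~Mansour. Reducing mechanism design to algorithm design via machine learning. \emph{Journal of Computer and System Sciences}, 74(8):1245--1270, 2008.
\bibitem{bmmz} S.~Ben-David, F.~Mansouri, A.~Mehrotra, and M.~Zampetakis. Surprises in proper positive-only learning. arXiv:2606.28309, 2026.
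\bibitem{bnw} O.~Ben-Zwi, I.~Newman, and G.~Wolfovitz. Hats, auctions and derandomization. \emph{Random Structures and Algorithms}, 46(3):478--493, 2015.
\bibitem{ds} A.~Daniely and S.~Shalev-Shwartz. Optimal learners for multiclass problems. In \emph{COLT}, 2014.
\bibitem{dewasurendra} P.~Dewasurendra. Two dimensions govern agnostic multiclass transductive learning. arXiv:2608.25326, 2026.
\bibitem{dughmi} S.~Dughmi. PAC learning is just bipartite matching (sort of). arXiv:2502.00607, 2025.
\bibitem{dky} S.~Dughmi, Y.~H.~Kalayci, and G.~York. Is transductive learning equivalent to PAC learning? In \emph{ALT}, 2025. arXiv:2405.05190.
\bibitem{gq} P.~Gao and J.~Qian. A minimax optimal leave one out bound for bounded losses. arXiv:2611.31972, 2026.
\bibitem{hlw} D.~Haussler, N.~Littlestone, and M.~K.~Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. \emph{Information and Computation}, 115(2):248--292, 1994.
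\bibitem{rst} V.~Raman, U.~Subedi, and A.~Tewari. Online learning with set-valued feedback. In \emph{COLT}, 2024.
\bibitem{shelah} S.~Shelah. Primitive recursive bounds for van der Waerden numbers. \emph{Journal of the American Mathematical Society}, 1(3):683--697, 1988.
\end{thebibliography}

\end{document}
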